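# Optimal PAC Guarantees for Generalized Front-Door Estimation from Black-Box Models on Discrete Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a generalized front-door effect can be estimated, at confidence $1-\delta$, from $n$ samples and given models of the treatment, mediator and outcome distributions. We assume strict overlap, a bounded conditional second moment, and discrete covariates, treatment and mediator with at most $N\le\infty$ joint values. Let the models have Hellinger errors $\varepsilon_A,\varepsilon_Z,\varepsilon_Y$, and let $\bar\varepsilon=\max(\varepsilon_A,\varepsilon_Y)$. For $e^{-n}\le\delta\le1/20$, the worst-case optimal error is of order

$$\sqrt{\frac{\log(1/\delta)}{n}}+\min\Big\{\varepsilon_Z\bar\varepsilon,\ \min(\varepsilon_Z,\bar\varepsilon)\sqrt{\frac{N}{n\Lambda}},\ \frac{N}{n\Lambda}\Big\},$$

where $\Lambda$ is an explicit logarithm and the constants depend on the overlap and moment bounds. One estimator attains this rate without knowing the model errors. The rate can be polynomially smaller than both the doubly robust product rate and the best rate available without models. The lower bound also holds for $\chi^2$ errors.

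## 1 INTRODUCTION

An identification formula expresses a causal effect through the observational distribution. An analyst usually has only a sample from that distribution and some imperfect models of it, and needs to know what accuracy these two resources allow.

When covariates $X$ block all back-door (BD) paths from a treatment $A$ to an outcome $Y$, the mean outcome under $do(a^*)$ is $\mathbb E_x\,\mathbb E[Y\mid a^*,x]$. When $A$ and $Y$ have a hidden common cause, a mediator $Z$ may still identify it by the generalized front-door (FD) formula [Pearl, 1995, Fulcher et al., 2020]:

$$\psi^*=\sum_{x,a,z}\Pr(x,a)\Pr(z\mid a^*,x)\,\mathbb E[Y\mid a,z,x].$$

Wang, Bhattacharyya, Tian and Vinodchandran bound the error of the doubly robust FD estimator by divergences between the models and the truth. At confidence $1-\delta$, their Theorem 2.4 certifies at best an error of order

$$\delta^{-1/2}\Big(n^{-1/2}+\sum_{\text{models}}\sqrt{\mathbb E\chi^4}\Big).\tag{1}$$

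The second term does not decrease with $n$. It is known that it can be replaced by products of model errors [Guo et al., 2023]. For BD adjustment with continuous covariates, such a product is unavoidable [Jin and Syrgkanis, 2025].

Discrete data offer a second route. With $d$ covariate values and no models, the optimal BD rate is $n^{-1/2}+d/(n\log n)$ for $d\lesssim n\log n$ [Zeng et al., 2024, Tan and Syrgkanis, 2026].

This paper finds the optimal way to use the models and the discreteness together, for both BD and FD adjustment, under strict overlap and a second moment bound. Taking the better of the two routes is not optimal. Our upper and lower bounds match up to constants, jointly in the sample size, the confidence level, the domain size and the model errors.

## 2 OUR RESULTS

As in Wang et al., $A(x)$, $Z(a,x)$ and $Y(a,z,x)$ denote the true conditional distributions. Hats denote models, which are fixed or trained on independent data. The variables $X,A,Z$ take countably many values, and $Y$ is real. We use the squared Hellinger distance $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. It is at most $1$, and at most the KL or $\chi^2$ divergence in either direction.

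Throughout, $0<\delta\le1/20$ and $\ell=\log(1/\delta)$. For $N\in[1,\infty]$ and $\varepsilon_1,\varepsilon_2\in[0,1]$, define

$$\Lambda=\log\Big(e+\frac nN+\frac{n\varepsilon_1^2\varepsilon_2^2}{\ell}\Big),\qquad w=\frac{N}{n\Lambda},\qquad \Delta=(\varepsilon_1\wedge\sqrt w)(\varepsilon_2\wedge\sqrt w),$$

$$\mathcal R_N(\varepsilon_1,\varepsilon_2)=\min\big\{1,\ \sqrt{\ell/n}+\Delta\big\}.$$

Equivalently, $\Delta=\min\{\varepsilon_1\varepsilon_2,\ (\varepsilon_1\wedge\varepsilon_2)\sqrt w,\ w\}$.

**Back-door adjustment.** Let $\varepsilon_A,\varepsilon_Y\in[0,1]$ satisfy $\mathbb E_xH^2(\widehat A(x),A(x))\le\varepsilon_A^2$ and $\mathbb E_xH^2(\widehat Y(a^*,x),Y(a^*,x))\le\varepsilon_Y^2$.

**Assumption 2.1.** *$X$ takes at most $d$ values, and for each of them $\mathbb E[Y^2\mid a^*,x]\le V$ and $\Pr[A(x)=a^*]\ge\mu>0$.*

**Theorem 2.2.** *There is a randomized estimator $\widehat\psi$, not depending on $\varepsilon_A,\varepsilon_Y$, such that under Assumption 2.1*

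$$\Pr\big[|\widehat\psi-\psi^*|>C_\mu\sqrt V\,\mathcal R_{4d}(\varepsilon_A,\varepsilon_Y)\big]\le\delta .$$

*For $d\ge2$ and $\mu\le1/3$, this is optimal up to a constant in the worst case over models and distributions.*

**Front-door adjustment.** Let $\varepsilon_A,\varepsilon_Z,\varepsilon_Y\in[0,1]$ satisfy

$$\begin{gathered}\mathbb E_xH^2(\widehat A(x),A(x))\le\varepsilon_A^2,\qquad \mathbb E_{a,x}H^2(\widehat Z(a,x),Z(a,x))\le\varepsilon_Z^2,\\ \mathbb E_{a,z,x}H^2(\widehat Y(a,z,x),Y(a,z,x))\le\varepsilon_Y^2,\end{gathered}\tag{2}$$

with expectations under the true distribution. Put $\bar\varepsilon=\max(\varepsilon_A,\varepsilon_Y)$.

**Assumption 2.3.** *$(X,A,Z)$ takes at most $N\le\infty$ values. Whenever the conditioning events have positive probability,*

$$\mathbb E[Y^2\mid a,z,x]\le V,\qquad \Pr[A(x)=a^*]\ge\mu_A,\qquad \Pr[Z(a,x)=z]\ge\mu_Z\Pr[Z(a^*,x)=z],$$

*where $\mu_A,\mu_Z>0$.*

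Wang et al. require $\Pr[Z(a,x)=z]\ge\mu_Z$ on the support of $Z(a^*,x)$. For $N=\infty$, our assumption is therefore weaker than theirs. We impose no overlap or moment condition on the models.

**Theorem 2.4 (upper bound).** *There is a randomized estimator $\widehat\psi$, which uses the models and $N,\delta,V,\mu_A,\mu_Z$ but not $\varepsilon_A,\varepsilon_Z,\varepsilon_Y$, such that under Assumption 2.3 and (2)*

$$\Pr\big[|\widehat\psi-\psi^*|>C_{\mu_A,\mu_Z}\sqrt V\,\mathcal R_N(\varepsilon_Z,\bar\varepsilon)\big]\le\delta .$$

**Theorem 2.5 (lower bound).** *There is an absolute constant $c_0>0$ with the following property. For every $N\in[8,\infty]$ and $V>0$, there are models with two-valued $A,Z,Y$ such that, for all $n,\delta,\varepsilon_A,\varepsilon_Z,\varepsilon_Y$ and every estimator $\widehat\psi$,*

$$\Pr\big[|\widehat\psi-\psi^*|\ge c_0\sqrt V\,\mathcal R_N(\varepsilon_Z,\bar\varepsilon)\big]>\delta$$

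*for some distribution satisfying (2) and Assumption 2.3 with $\mu_A=\mu_Z=1/3$. This remains true with $\chi^2$ in place of $H^2$, and under the stronger overlap condition of Wang et al.*

Theorem 2.4 improves (1) even for $N=\infty$. It replaces $\delta^{-1/2}$ by $\sqrt{\log(1/\delta)}$ in the sampling term and removes $\delta$ from the bias term. It replaces a sum of squared errors by the product $\varepsilon_Z\bar\varepsilon$. It also uses a weaker divergence: $\mathbb EH^2\le\mathbb E\chi^2\le\sqrt{\mathbb E\chi^4}$, whether $\chi^4$ means $(\chi^2)^2$ or the fourth moment of the centered likelihood ratio.

For finite $N$ and fixed $\delta$, three further consequences follow.

- **There is no bias floor.** With arbitrarily wrong models the error is $O(n^{-1/2}+N/(n\log n))$. This requires a new estimator, because the bias of the doubly robust one does not depend on $n$.
- **Combining the two resources gains a power of $n$.** Take $N=n^{2/3}$, $\varepsilon_Z=n^{-1/3}$ and $\bar\varepsilon=1$. The product rate is $n^{-1/3}$, and the optimal rate without models is $n^{-1/3}/\log n$. Theorem 2.4 gives $n^{-1/2}$.
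- **The logarithmic gain depends on the models.** For $N=n$, $\varepsilon_Z=(\log n)/\sqrt n$ and $\bar\varepsilon=1$, the optimal rate is $(\log n)/\sqrt{n\log\log n}$.

The estimator updates the mediator and outcome models within each stratum, using deliberately oversized steps. These steps add variance, but they reduce the weight of a stratum in the bias from its probability $p$ to $O(\min\{p,1/(nK)\})$, where $K-1$ is the number of steps. The product form of the bias is preserved.

## 3 CONCLUSION

On discrete domains, under strict overlap and a second moment bound, we have determined the PAC error of BD and FD estimation from black-box models up to constants. We have not optimized the dependence on the overlap constants, and we make no claim of asymptotic efficiency. The lower bound uses many covariate values and a binary treatment and mediator. Faster rates may be possible in subclasses where $N$ is large only because of the mediator.

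## References

S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

V. Chernozhukov, W. K. Newey, and R. Singh. A simple and general debiased machine learning theorem with finite-sample guarantees. *Biometrika*, 110, 2023.

I. R. Fulcher, I. Shpitser, S. Marealle, and E. J. Tchetgen Tchetgen. Robust inference on population indirect causal effects: the generalized front door criterion. *JRSS B*, 82, 2020.

Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

A. Guo, D. Benkeser, and R. Nabi. Flexible nonparametric inference for causal effects under the front-door model. arXiv:2312.10234, 2023.

J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 61, 2015.

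J. Jin and V. Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341, 2025.

Y. Jung, J. Tian, and E. Bareinboim. Unified covariate adjustment for causal inference. *NeurIPS*, 2024.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35, 1990.

J. Pearl. Causal diagrams for empirical research. *Biometrika*, 82, 1995.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 3, 2009.

J. Tan and V. Syrgkanis. CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, 2026.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Wang, A. Bhattacharyya, J. Tian, and N. V. Vinodchandran. PAC style guarantees for doubly robust generalized front-door estimator.

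Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47, 2019.

D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 32, 1953.

Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

## A RELATED WORK

The FD score that we modify is due to Fulcher et al. [2020], and Guo et al. [2023] analyze its second-order remainder. Chernozhukov et al. [2023] and Jung et al. [2024] give finite-sample guarantees for debiased estimators. The formulation through divergences is that of Wang et al. Balakrishnan et al. [2023] introduced minimax analysis around black-box models, and Jin and Syrgkanis [2025] proved product lower bounds for treatment effects. Our case $N=\infty$ is of this type. Gu et al. [2026] improve on the product rate for partially linear models and linear functionals by using the complexity of the learner's function class.

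The closest results for finite domains concern BD adjustment without models. Zeng et al. [2024] proved the mean squared error lower bound $1/n+(d/(n\log n))^2$, and Tan and Syrgkanis [2026] report a matching polynomial estimator. Theorem 2.2 recovers the corresponding error rate when $\varepsilon_A=\varepsilon_Y=1$ and $\delta$ is fixed. Our contribution is the joint dependence on model errors, domain size and confidence, its adaptive attainment, and the FD case.

Several tools are borrowed. Polynomial bias reduction and moment-matching priors follow Jiao et al. [2015] and Wu and Yang [2019]. Using reciprocals of polynomial roots as step sizes comes from Richardson–Chebyshev iteration [Young, 1953]. Random-sign perturbations follow Robins et al. [2009]. The choice of degree is a variant of Lepski's method [1990].

## B MODEL DESCRIPTION

### B.1 BACK-DOOR ADJUSTMENT

We reduce BD estimation to FD estimation. For each observation $(X,A,Y)$, toss a fair coin $A'\in\{0,1\}$ and set

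$$Z'=\max\{A',1[A=a^*]\},\qquad Y'=2Y\cdot1[A'=0,A=a^*].$$

The FD functional of $(X,A',Z',Y')$ at treatment value $1$ equals $\mathbb E_x\mathbb E[Y\mid a^*,x]$. Assumption 2.3 holds with $N=4d$, moment bound $4V$, $\mu_A=1/2$ and $\mu_Z=\mu$. The induced treatment model is exact. By data processing, the induced mediator and outcome models have errors at most $\varepsilon_A$ and $\varepsilon_Y$. So Theorem 2.4 implies the upper bound in Theorem 2.2.

### B.2 FRONT-DOOR ADJUSTMENT

Rescale so that $V=1$. Let $\mu=\min(\mu_A,\mu_Z)$. In Appendices B and C, $C$ denotes a constant that depends only on $\mu$ and may change between occurrences.

A *cell* is a triple $c=(x,a,z)$. It has probability $p_c$ and outcome mean $m_c$. Write $p_x=\Pr(x)$, $\pi_a=\Pr(a\mid x)$ and $q_a(z)=\Pr(z\mid a,x)$, suppressing $x$. A subscript $*$ stands for $a^*$. Put

$$p_c^*=p_x\pi_aq_*(z),\qquad r_c=p_c^*/p_c\le1/\mu_Z,$$

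with $0/0=0$. Then $p^*$ is a probability distribution and $\psi^*=\sum_cp^*_cm_c$. For a measure $Q$ we write $Qf=\int f\,dQ$.

**Step 1: preparing the models.** Set

$$\widehat\rho_a=\frac{\widehat\pi_a}{\max(\widehat\pi_*,\mu_A)},\qquad \widehat r_c=\min\Big\{\frac{\widehat q_*(z)}{\widehat q_a(z)},\frac1{\mu_Z}\Big\}.$$

Among laws with second moment at most $1$, choose one whose Hellinger distance to $\widehat Y(a,z,x)$ is at most twice the infimum. This is possible also when the infimum is zero, because the class is closed. Let $\widehat m_c\in[-1,1]$ be its mean.

**Step 2: updating the models.** Put $n_0=n/10$. Take five disjoint batches of observations with independent $\mathrm{Poisson}(n_0)$ sizes. If the sizes sum to more than $n$, output $0$. One batch is for evaluation. The mediator and the outcome each receive a *main* batch and an *auxiliary* batch.

Fix an integer $K\ge1$. Split each auxiliary batch into $K$ blocks by independent uniform labels. Put $M=8^{K-1}$ and $\gamma_j=1/\sin^2(j\pi/K)$ for $1\le j<K$.

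Consider a stratum with a response variable and a model $\widehat Q$ for its law. Start with $S_0=\widehat Q$. For $j=1,\dots,K-1$, if block $j$ contains a point of the stratum, let $\xi$ be the response of the first such point and set

$$S_j=(1-\gamma_j)S_{j-1}+\gamma_j\delta_\xi,$$

where $\delta_\xi$ is the point mass at $\xi$. Otherwise set $S_j=S_{j-1}$. Write $S=S_{K-1}$, which is a signed measure.

Let $U$ indicate that the main batch contains no point of the stratum. If $U=1$, set $T=S$. If $U=0$, let $T$ be the empirical law of the stratum's responses in the main batch.

We apply this construction twice.

- For the stratum $\{X=x,A=a^*\}$, response $Z$ and model $\widehat q_*$, it gives $T_x$ and $U_x$.
- For the cell $c$, response $Y$ and model $\delta_{\widehat m_c}$, it gives $T_c$. Put $\widetilde m_c=\int y\,dT_c$.

**Step 3: the score.** For a function $f$ on cells, write $f_{x,a}=f(x,a,\cdot)$ and

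$$\phi_f(x,a,z)=T_xf_{x,a}+U_x1[a=a^*]\sum_{a'}\widehat\rho_{a'}\big(f_{x,a'}(z)-T_xf_{x,a'}\big).$$

With $(c_i,Y_i)$ ranging over the evaluation batch, define

$$G(f)=\sum_i\phi_f(c_i),\qquad \Psi_K(Y,\widehat m)=\frac1{n_0}\Big[G(\widetilde m)+\sum_i\widehat r_{c_i}(Y_i-\widetilde m_{c_i})\Big].$$

If the main and auxiliary batches were empty, this would use the score of Fulcher et al. with clipped weights.

**Step 4: truncation and choice of $K$.** If $n<12\ell$, output $0$. Otherwise replace $N$ by $\max(N,\ell)$ and put $\omega=\min(1,N/n_0)$. Let $K_0\ge1$ be the largest integer with $512^{K_0-1}\sqrt\omega\le1$. For $j=0,\dots,\lceil\log n\rceil$, set

$$K=K_0+j,\quad t=\ell+3+j,\quad \tau=\max(1,\sqrt{n/t}),\quad B=\max(1,\tau/M^3).$$

Let $[y]_B$ denote the projection of $y$ onto $[-B,B]$, and define

$$\psi^{(j)}=\Psi_K([Y]_B,\widehat m)+\Psi_1([Y]_\tau-[Y]_B,\,0).$$

Let $I_j$ be the interval with center $\psi^{(j)}$ and radius $e_j=C_12^{10j}\sqrt{\ell/n}$. The constant $C_1=C_1(\mu)$ is fixed in Section C.3. Starting from $0$, project successively onto $I_0,I_1,\dots,I_{\lceil\log n\rceil}$ and finally onto $[-1,1]$. The result is $\widehat\psi$.

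## C PROOF OF THE UPPER BOUND

We analyze the procedure on an infinite i.i.d. stream and account for the sample limit at the end. By Poisson splitting, the data in distinct strata, blocks and batches are independent. Put $\lambda_c=n_0p_c$ and $\lambda_x=n_0p_x\pi_*$. In a stratum of probability zero, define the true response law to be the model.

### C.1 BIAS

**Lemma C.1.** *We have $\sum_cp_c(\widehat m_c-m_c)^2\le C\varepsilon_Y^2$ and $\sum_cp_c(\widehat r_c-r_c)^2\le C\varepsilon_Z^2$. For each $x$ with $p_x>0$, $\sum_a|\pi_a-\pi_*\widehat\rho_a|\le CH(\widehat\pi,\pi)$.*

*Proof.* The law chosen in Step 1 is within Hellinger distance $3H(\widehat Y,Y)$ of the truth. If $P,Q$ have second moments at most $1$, Cauchy–Schwarz gives

$$\Big|\int y(\sqrt{dP}-\sqrt{dQ})(\sqrt{dP}+\sqrt{dQ})\Big|\le2\sqrt2H(P,Q).$$

This proves the first claim.

For the second, on cells of positive probability,

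$$\sqrt{q_a}\,|\sqrt{\widehat r}-\sqrt r|=|\sqrt{\widehat rq_a}-\sqrt{q_*}|\le|\sqrt{\widehat q_*}-\sqrt{q_*}|+\mu_Z^{-1/2}|\sqrt{\widehat q_a}-\sqrt{q_a}|.$$

Without clipping, this follows from $\widehat r\widehat q_a=\widehat q_*$. With clipping, it follows from $\widehat rq_a\ge q_*$ and $\widehat r\widehat q_a\le\widehat q_*$. Now use $|\widehat r-r|\le2\mu_Z^{-1/2}|\sqrt{\widehat r}-\sqrt r|$, square and sum. The claim follows because $\mathbb E_xH^2(\widehat q_*,q_*)\le\varepsilon_Z^2/\mu_A$.

Finally, $|\max(\widehat\pi_*,\mu_A)-\pi_*|\le|\widehat\pi_*-\pi_*|$. Hence the last sum is at most $2\|\widehat\pi-\pi\|_1/\mu_A\le CH(\widehat\pi,\pi)$. ∎

**Lemma C.2.** *Consider a stratum of probability $\lambda/n_0$ with response law $Q$. Then*

$$\mathbb E[T-Q]=\mathbb E[U(T-Q)]=R(\lambda)(\widehat Q-Q),\qquad 0\le R(\lambda)\le\min\{e^{-\lambda},1/(K\lambda)\}.$$

*Moreover, $S$ has total variation norm at most $M$, and $\mathbb E(Sf)^2\le M^2(Q+\widehat Q)f^2$.*

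*Proof.* A block meets the stratum with probability $\theta=1-e^{-\lambda/K}$, so $\mathbb ES_j-Q=(1-\gamma_j\theta)(\mathbb ES_{j-1}-Q)$. Given $U=0$, the measure $T$ is unbiased for $Q$. The identity therefore holds with $R(\lambda)=e^{-\lambda}\prod_j(1-\gamma_j\theta)$.

Write $\theta=\sin^2\varphi$. Factoring the Chebyshev polynomial of the second kind over its roots $\cos(j\pi/K)$ gives

$$\prod_{j=1}^{K-1}(1-\gamma_j\theta)=\Big(\frac{\sin K\varphi}{K\sin\varphi}\Big)^2,\qquad \prod_{j=1}^{K-1}\gamma_j=\frac{4^{K-1}}{K^2}.$$

The first product lies between $0$ and $\min\{1,1/(K^2\theta)\}$. Since $\theta\ge(\lambda/K)e^{-\lambda}$, the bound on $R$ follows.

As measures, $|S_j|\le\gamma_j(|S_{j-1}|+\delta_\xi)$, where the last term is absent if the block misses the stratum. Put $M_j=\prod_{i\le j}2\gamma_i$. Induction gives $\|S_j\|\le M_j$ and $\mathbb E|S_j|\le M_j(Q+\widehat Q)$. Finally, $M_{K-1}\le M$ and $(Sf)^2\le\|S\|\cdot|S|f^2$. ∎

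By Lemma C.2, for fixed bounded $f$ we have $\mathbb EG(f)=\sum_c\nu_cf_c$, where

$$\nu_c=n_0\big[p_c^*+p_xR(\lambda_x)(\pi_a-\pi_*\widehat\rho_a)(\widehat q_*-q_*)(z)\big].\tag{3}$$

Also $\bar m_c:=\mathbb E\widetilde m_c=m_c+R(\lambda_c)(\widehat m_c-m_c)$ lies between $m_c$ and $\widehat m_c$. Independence of the batches now gives

$$\begin{aligned}\mathbb E\Psi_K(Y,\widehat m)-\sum_cp^*_cm_c={}&\sum_cp_cR(\lambda_c)(r_c-\widehat r_c)(\widehat m_c-m_c)\\&+\sum_xp_xR(\lambda_x)\sum_{a,z}(\pi_a-\pi_*\widehat\rho_a)(\widehat q_*-q_*)(z)\,\bar m_{x,a,z}.\end{aligned}\tag{4}$$

This identity also applies to the truncated responses, with their own cell means. For the original response, its right side is at most $C\mathcal E_K$ in absolute value, where

$$\mathcal E_K=\sum_c\Big(p_c\wedge\frac1{nK}\Big)|\widehat r_c-r_c||\widehat m_c-m_c|+\sum_x\Big(p_x\wedge\frac1{nK}\Big)H(\widehat\pi,\pi)H(\widehat q_*,q_*).$$

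For any bounded $f$,

$$\sum_c\Big(p_c\wedge\frac1{nK}\Big)f_c^2\le\min\Big\{\sum_cp_cf_c^2,\ \frac{N\|f\|_\infty^2}{nK}\Big\},$$

and the same holds for sums over $x$. Cauchy–Schwarz and Lemma C.1 therefore yield

$$\mathcal E_K\le C\Big(\varepsilon_Z\wedge\sqrt{\tfrac N{nK}}\Big)\Big(\bar\varepsilon\wedge\sqrt{\tfrac N{nK}}\Big).\tag{5}$$

### C.2 CONCENTRATION

A median of $\ell$ independent runs would replace $n$ by $n/\ell$ in (5). To avoid this loss, we bound the moment generating function directly.

**Lemma C.3.** *Let $k\sim\mathrm{Poisson}(\lambda)$, the i.i.d. sequence $\xi_1,\xi_2,\dots$, and $\zeta$ be independent. Let $W$ be the average of $\xi_1,\dots,\xi_k$ if $k\ge1$, and let $W=\zeta$ otherwise. Suppose $0\le\alpha\le L(1+\lambda)$ and $|\xi_i|,|\zeta|\le1/(32L)$. Then, for an absolute constant $C$,*

$$\log\mathbb Ee^{\alpha W}\le\alpha\mathbb EW+CL\alpha\big(\mathbb E\xi_1^2+e^{-\lambda/2}\mathbb E\zeta^2\big).$$

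*Proof.* By rescaling, take $L=1$. Put $W'=W-\mathbb E\xi_1$ and $s^2=\mathbb E\xi_1^2$. Then $|W'|\le1/16$. We bound $\mathbb E[e^{\alpha W'}\mid k]$ using $e^y\le1+y+y^2e^{|y|}/2$.

- If $k\ge\max(1,\lambda/2)$, then $\alpha/k\le3$. Applying the inequality to each summand gives the bound $e^{\alpha^2s^2/k}\le e^{3\alpha s^2}$.
- If $1\le k<\lambda/2$, the bound is $1+\alpha^2e^{\alpha/16}s^2$. This case has probability at most $e^{-\lambda/8}$.
- If $k=0$, the bound is $1+\alpha(\mathbb E\zeta-\mathbb E\xi_1)+\alpha^2e^{\alpha/16}(s^2+\mathbb E\zeta^2)$. This case has probability $e^{-\lambda}$.

Since $\alpha\le1+\lambda$, we have $\alpha e^{\alpha/16-\lambda/8}\le C$. Averaging over $k$ gives $\mathbb Ee^{\alpha W'}\le e^b+y+z$, where

$$b=3\alpha s^2,\qquad y=\alpha\mathbb EW',\qquad z=C\alpha(s^2+e^{-\lambda/2}\mathbb E\zeta^2).$$

Here $|y|\le\alpha e^{-\lambda}\le1$. Hence $\log(e^b+y+z)\le b+(y+z)e^{-b}\le2b+y+z$. ∎

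**Proposition C.4.** *Suppose $|Y|\le B$ with $B\ge1$, $\mathbb E[Y^2\mid c]\le1$ and $|\widehat m_c|\le1$. For every $t>0$, with probability at least $1-2e^{-t}$,*

$$|\Psi_K-\mathbb E\Psi_K|\le C\Big(\sqrt{\frac{t(1+M^4\omega)}n}+\frac{M^3Bt}n\Big).$$

*Proof.* Let $\kappa_x$ be the probability measure $\frac14(\pi+\widehat\pi)\otimes(q_*+\widehat q_*)$ on the cells with covariate $x$. Put $\beta=\sum_xn_0p_xe^{-\lambda_x/2}\kappa_x$. Since $n_0p_x\le\lambda_x/\mu$, and by (3),

$$\beta_c\le C,\qquad\sum_c\beta_c\le Cn\omega,\qquad|\nu_c|\le C(\lambda_c+\beta_c).\tag{6}$$

*The mediator layer.* We claim that, for fixed $f$ with $\|f\|_\infty\le1/(CM)$,

$$\log\mathbb Ee^{G(f)}\le\sum_c\nu_cf_c+C\sum_c(\lambda_c+M^2\beta_c)f_c^2.\tag{7}$$

The contributions $G_x$ of different covariate values to $G(f)$ are independent. Also $|\phi_f|\le CM\|f\|_\infty$, which we may make smaller than any prescribed constant. Given $(T_x,U_x)$, the Poisson sum $G_x$ therefore has log moment generating function

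$$n_0p_x\,\mathbb E[e^{\phi_f}-1\mid x,T_x,U_x]\le n_0p_x\,\mathbb E[\phi_f+\phi_f^2\mid x,T_x,U_x].$$

If $U_x=0$, Jensen's inequality bounds the last expectation by $T_xg$, where $g=\sum_a\pi_a(f_{x,a}+f_{x,a}^2)$. If $U_x=1$, that expectation is a function $\zeta$ of $S$ alone. By Jensen's inequality and Lemma C.2,

$$q_*g^2\le4(\pi\otimes q_*)f^2,\qquad \tfrac14\mathbb E\zeta^2\le\mathbb E[\phi_f^2\mid x,U_x=1]\le CM^2\kappa_xf^2.$$

Apply Lemma C.3 with $\xi=g(Z)$, $\lambda=\lambda_x$ and $\alpha=n_0p_x\le\lambda_x/\mu$. The part of $\alpha\mathbb EW$ that is linear in $f$ equals $\mathbb EG_x$. Its quadratic part is at most $n_0p_x[(\pi\otimes q_*)f^2+CM^2e^{-\lambda_x}\kappa_xf^2]$. Thus

$$\log\mathbb Ee^{G_x}\le\mathbb EG_x+Cn_0p_x\big[(\pi\otimes q_*)f^2+M^2e^{-\lambda_x/2}\kappa_xf^2\big].$$

Summing over $x$ and using $n_0p_c^*\le\lambda_c/\mu$ proves (7).

*The outcome layer.* Let $|\eta|\le1/(CM^3B)$, with $C$ large. Since $|\widetilde m_c|\le MB$, we may apply (7) to $f=\eta\widetilde m$, conditionally on the outcome batches. The $\widetilde m_c$ are independent, so

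$$\log\mathbb Ee^{\eta G(\widetilde m)}\le\sum_{c:\alpha_c>0}\log\mathbb Ee^{\alpha_cF_c(\widetilde m_c)},$$

where

$$\alpha_c=\lambda_c+\beta_c,\qquad \alpha_cF_c(y)=\eta\nu_cy+C\eta^2(\lambda_c+M^2\beta_c)y^2.$$

The function $F_c$ is convex. By (6), $\alpha_c\le C(1+\lambda_c)$, and $|F_c(y)|\le C|\eta y|$ for $|y|\le MB$.

By Jensen's inequality, $F_c(\widetilde m_c)$ is at most the variable $W$ of Lemma C.3 with $\xi=F_c(Y)$ and $\zeta=F_c(\int y\,dS)$. Lemma C.2 gives $\mathbb E(\int y\,dS)^2\le2M^2$. Hence

$$\log\mathbb Ee^{\alpha_cF_c(\widetilde m_c)}\le\eta\nu_c\bar m_c+C\eta^2(\lambda_c+M^2\beta_c)(1+M^2e^{-\lambda_c/2}).$$

Sum over $c$, using (6) and $\sum_c\lambda_ce^{-\lambda_c/2}\le n_0\omega$. This gives

$$\log\mathbb Ee^{\eta(G(\widetilde m)-\mathbb EG(\widetilde m))}\le C\eta^2n(1+M^4\omega).\tag{8}$$

*The remaining terms.* The Poisson sum $\sum_i\widehat r_{c_i}f_{c_i}$ satisfies (7) with $\nu_c=\lambda_c\widehat r_c$. So the same argument gives (8) for $\sum_i\widehat r_{c_i}\widetilde m_{c_i}$. The Poisson sum $\sum_i\widehat r_{c_i}Y_i$ satisfies (8) directly, because $e^y\le1+y+y^2$ for $|y|\le1$.

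Hölder's inequality combines the three terms of $n_0\Psi_K$, and Chernoff's bound completes the proof. ∎

### C.3 PROOF OF THEOREM 2.4

We have $|\psi^*|\le1$ and $|\widehat\psi|\le1$. It therefore suffices to prove the bound $C(\sqrt{\ell/n}+\Delta)$ for $n\ge12\ell$. We may also assume $N\ge\ell$, since $N=\ell$ gives $\Delta\le\ell/n\le\sqrt{\ell/n}$. In particular, $\ell/n\le\omega$.

*Truncation.* Fix $j$. Let $m'$ and $m''$ be the cell means of $[Y]_B$ and $[Y]_\tau-[Y]_B$. Both responses have conditional second moments at most $1$. The moment bound gives

$$|m'-m|\le1/B,\qquad|m''|\le1/B,\qquad|m'+m''-m|\le1/\tau.$$

For every degree, $\sum_cp_cR(\lambda_c)+\sum_xp_xR(\lambda_x)\le C\omega$. Applying (4) to both responses yields

$$|\mathbb E\psi^{(j)}-\psi^*|\le C\mathcal E_K+C\omega/B+1/\tau.$$

Apply Proposition C.4 to both responses. For the second, the degree is $1$ and the response is bounded by $\tau$. Use $1/B\le M^3/\tau$ and $M^3B\le M^3+\tau$. With probability at least $1-4e^{-t}$,

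$$|\psi^{(j)}-\psi^*|\le C\mathcal E_K+C\sqrt{t/n}\,\big(1+M^3\sqrt\omega+M^3\sqrt{t/n}\big).$$

Now $t\le(4+j)\ell$, $\ell/n\le\omega$ and $M^3\sqrt\omega\le512^j$. The last term is therefore at most $C(4+j)512^j\sqrt{\ell/n}$. Choose $C_1$ so that this is at most $e_j$.

The failure probabilities sum to less than $\delta/2$. The batches need more than $n$ observations with probability at most $e^{-n/6}\le\delta/2$. So with probability at least $1-\delta$, the sample suffices and every $I_j$ contains a point within $C\mathcal E_{K_0+j}$ of $\psi^*$.

*Adaptation.* On this event, the iterate after projection onto $I_j$ is within $2e_j+C\mathcal E_{K_0+j}$ of $\psi^*$. A later projection onto $I_i$ moves the iterate toward a point within $C\mathcal E_{K_0+i}$ of $\psi^*$, without passing that point. Since $\mathcal E_K$ is nonincreasing in $K$,

$$|\widehat\psi-\psi^*|\le C\min_{0\le j\le\lceil\log n\rceil}\big\{2^{10j}\sqrt{\ell/n}+\mathcal E_{K_0+j}\big\}.\tag{9}$$

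*Evaluating the minimum.* Put $w_0=\min(1,w)$ and $\Theta=n\Delta^2/\ell$. We have $w_0\varepsilon_Z\bar\varepsilon\le\Delta\le\varepsilon_Z\bar\varepsilon$ and $1/w_0=\max(1,n\Lambda/N)$. Therefore

$$\Theta\le e^\Lambda,\qquad\frac1{w_0}\le e^{2\Lambda},\qquad e^\Lambda\le e+\frac1{w_0}+\frac\Theta{w_0^2}.\tag{10}$$

These inequalities use only the definitions in Section 2. The last one gives $e^\Lambda\le(4+\Theta)\Lambda^2(1+n/N)^2$, and hence

$$\Lambda\le C\big[\log(2+\Theta)+\log(1+n/N)\big].$$

Let $j\ge0$ be the largest integer with $2^{10j}\le1+\sqrt\Theta$. It is allowed in (9) because $\Theta\le n$. Then $2^{10j}\sqrt{\ell/n}\le\sqrt{\ell/n}+\Delta$. The definitions of $K_0$ and $j$ give $K_0+j\ge\Lambda/C$, so (5) gives $\mathcal E_{K_0+j}\le C\Delta$. Substituting in (9) proves the theorem. ∎

## D PROOF OF THE LOWER BOUND

We prove Theorem 2.5 with $V=1$; the general case follows by rescaling. All constants in this appendix are absolute. We use Le Cam's inequality [Tsybakov, 2009, Lemma 2.3]: the two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12(1-H^2(P,Q))^2$. The affinity $1-H^2$ is multiplicative over products.

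Let $A\in\{0,1\}$, $a^*=1$, $Z,Y\in\{-1,1\}$ and $X\in\{-1,0,1,\dots,\lfloor N/4\rfloor-2\}$. In the models, $A$ is uniform and $Y$ has conditional mean $Z/2$. The mediator is uniform for $x\ge0$ and equals $1$ for $x=-1$. Thus for $x\ge0$ the model law of $(A,Z,Y)$ is

$$P_0(a,z,y)=(1+zy/2)/8.$$

Every distribution below is compatible with the FD diagram: take the hidden variable to be the random seed that generates $A$ from $X$.

### D.1 THE SAMPLING TERM

Let the models be exact. Put mass $\frac12\pm t$ on $X=-1$ and the rest on $X=0$, where $t=\frac18\min(1,\sqrt{\ell/n})$. The two values of $\psi^*$ differ by $t$. The errors of any test sum to at least

$$\tfrac12(1-4t^2)^n\ge\tfrac12\delta^{1/8}>2\delta.$$

So under one of the two distributions, the estimator errs by at least $t/2$ with probability greater than $\delta$.

This proves the theorem when $\Theta=n\Delta^2/\ell$ is below any fixed constant. From now on assume $\Theta\ge\Theta_0$, where $\Theta_0$ is a large absolute constant. It remains to prove a lower bound of order $\Delta$.

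### D.2 TWO PRIORS

With $w_0=\min(1,w)$, set

$$K=\lceil4\Lambda\rceil,\qquad D=\Big\lfloor\frac{w_0n\Lambda}8\Big\rfloor,\qquad u=\frac{\varepsilon_Z\wedge\sqrt{w_0}}{4\sqrt{w_0}},\qquad v=\frac{\bar\varepsilon\wedge\sqrt{w_0}}{4\sqrt{w_0}}.$$

We have $N\ge w_0n\Lambda\ge n\Delta^2\ge\Theta_0$. Hence $w_0n\Lambda/16\le D\le\lfloor N/4\rfloor-2$. Since $uv=\Delta/(16w_0)$,

$$\frac{\ell\Lambda\Theta}{4096\,w_0}\le Du^2v^2\le\frac{\ell\Lambda\Theta}{2048\,w_0}.\tag{11}$$

**Conditional laws.** For signs $s,\sigma$, let $P_{s,\sigma}$ have density $1+s(uf+\sigma vg)$ with respect to $P_0$, where $f=az$ and $g$ is chosen as follows.

- If $\bar\varepsilon=\varepsilon_A$, take $g=2a-1$. Then $\pi_1=(1+vs\sigma)/2$ and $\mathbb E[Z\mid A=1]=us/(1+vs\sigma)$. The other conditional laws equal their models. The FD value is $(us-uv\sigma)/(2(1-v^2))$.
- Otherwise, take $g=(1-a)zy/(2+zy)$. Then $\mathbb E[Z\mid A=1]=us$ and $\mathbb E[Y\mid A=0,z]=z(1+vs\sigma)/2$. The other conditional laws equal their models. The FD value is $us/2+uv\sigma/4$.

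In both cases $|f|,|g|\le1$, and the FD value has the form

$$b_1us+b_2uv\sigma,\qquad|b_1|\le1,\quad|b_2|\ge1/4.\tag{12}$$

Since $u,v\le1/4$, all treatment and mediator probabilities under $P_{s,\sigma}$ are at least $1/3$.

The $\chi^2$ divergence of a sign variable with mean $\theta'$ from one with mean $\theta$ is $(\theta'-\theta)^2/(1-\theta^2)$. So in either direction, the divergence is at most $2u^2$ for the mediator and at most $2v^2$ for the other perturbed law. Consequently (2) holds, even with $\chi^2$, whenever the perturbed covariate values have total probability at most $w_0$.

**Covariate weights.** Put $h=1/(400K)$ and $b=(K^2+1)h\le K/200$. Consider the nodes

$$y_i=h+\tfrac12K^2h\big(1-\cos(i\pi/K)\big)\in[h,b],\qquad0\le i\le K.$$

Let $l_i$ be the value at $0$ of the $i$th Lagrange basis polynomial. It has sign $(-1)^i$, and $\sum_il_iy_i^k=1[k=0]$ for $0\le k\le K$.

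Let $\mathsf T_K$ be the Chebyshev polynomial of the first kind. The polynomial $\mathsf T_K(1-2(y-h)/(K^2h))$ equals $(-1)^i$ at $y_i$. Interpolating it and evaluating at $0$ gives

$$\sum_i|l_i|=\mathsf T_K(1+2/K^2)\le\cosh2<4.$$

Let $(\lambda,\sigma)$ equal $(y_i,(-1)^i)$ with probability $h|l_i|/(4y_i)$, and $(0,1)$ with the remaining probability. Then

$$0\le\lambda\le b,\quad\mathbb E\lambda\le h,\quad\mathbb E[\sigma\lambda]=h/4,\quad\mathbb E[\sigma\lambda^k]=0\ \ (2\le k\le K+1).\tag{13}$$

For $x=1,\dots,D$, draw independent copies $(\lambda_x,\sigma_x)$ and independent uniform signs $s_x$. Under prior $\pm$, covariate $x$ has weight $\lambda_x/(2n)$ and conditional law $P_{s_x,\pm\sigma_x}$. Covariate $0$ has weight $1$ and conditional law $P_0$. Normalizing the weights gives a random distribution $P$.

### D.3 THE EFFECTS ARE SEPARATED

Consider the three sums $\sum_x\lambda_x$, $\sum_x\lambda_xs_x$ and $\sum_x\lambda_x\sigma_x$. Each has independent terms bounded by $b$, with second moments at most $hb$. By Bernstein's inequality and (11), all three lie within $Dhv/64$ of their means, except with probability at most

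$$6\exp\Big(-\frac{Dv^2}{CK^2}\Big)\le6\exp\Big(-\frac{\ell\,\Theta}{Cw_0\Lambda}\Big).$$

By (10), $\Lambda\le\log(3(\Theta/w_0)^2)$. For large $\Theta_0$, the exceptional probability is therefore at most $\delta/2$.

Outside the exceptional event, the perturbed covariates have total weight at most $Dh/n\le w_0$. So $P$ satisfies all the constraints of the theorem, and the normalizing constant is at most $2$. By (12), $\psi^*(P)$ has the sign of $\pm b_2$, and

$$|\psi^*(P)|\ge\frac1{4n}\Big(\frac{uv}4\cdot\frac{Dh}8-u\cdot\frac{Dhv}{64}\Big)=\frac{Dhuv}{256\,n}\ge c_1\Delta\tag{14}$$

for an absolute constant $c_1>0$.

### D.4 THE PRIORS CANNOT BE DISTINGUISHED

Consider the experiment that observes $\mathrm{Poisson}(\lambda_x)$ points at each $x\ge1$ and $\mathrm{Poisson}(2n)$ points at $x=0$. Given their total number, the randomly ordered points are i.i.d. from $P$. Since $n\ge\Theta_0\ell$, there are fewer than $n$ points with probability at most $e^{-n/4}\le\delta/2$.

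Under either prior, the data at different covariate values are independent. The data at $x=0$ have the same law under both priors. For $x\ge1$, the density of observing $k$ points $o_1,\dots,o_k$, relative to $P_0^k$, is

$$L_\pm=\alpha_k^+\Gamma_\pm+\alpha_k^-\Gamma_\mp,$$

where

$$\alpha_k^\pm=\mathbb E\Big[1[\sigma=\pm1]\frac{e^{-\lambda}\lambda^k}{k!}\Big],\qquad\Gamma_\pm=\mathbb E_s\prod_{i=1}^k\big(1+s(uf(o_i)\pm vg(o_i))\big).$$

Averaging over $s$ keeps only monomials of even total degree in $(u,v)$. The difference $\Gamma_+-\Gamma_-$ keeps only those of odd degree in $v$, which then also have odd degree in $u$. Therefore

$$|\Gamma_+-\Gamma_-|\le2k(k-1)uv(3/2)^k,\qquad\Gamma_\pm\ge2^{-k}.$$

Since $k(k-1)\le2^k$,

$$\frac{(L_+-L_-)^2}{L_++L_-}=\frac{(\alpha_k^+-\alpha_k^-)^2}{\alpha_k^++\alpha_k^-}\cdot\frac{(\Gamma_+-\Gamma_-)^2}{\Gamma_++\Gamma_-}\le2u^2v^2\,18^k\,|\alpha_k^+-\alpha_k^-|.$$

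The left side vanishes for $k\le1$. Expand $e^{-\lambda}$ in its power series and use (13):

$$\sum_{k\ge2}18^k|\alpha_k^+-\alpha_k^-|\le\sum_{k\ge2,\,i\ge0}\frac{18^k|\mathbb E\sigma\lambda^{k+i}|}{k!\,i!}\le\sum_{j\ge K+2}\frac{(19b)^j}{j!}\le\sum_{j\ge K+2}e^{-j}\le\frac{e^{-K}}4.$$

The third inequality uses $j!\ge(j/e)^j$ and $b\le K/200$. As $H^2\le\frac12\int(L_+-L_-)^2/(L_++L_-)$, the squared Hellinger distance at one covariate value is at most $u^2v^2e^{-K}/4$.

By (10) and (11), $Du^2v^2\le\ell e^{4\Lambda}/2048\le\ell e^K/2048$. The errors of any test between the priors therefore sum to at least

$$\tfrac12\big(1-u^2v^2e^{-K}/4\big)^{2D}\ge\tfrac12\exp(-Du^2v^2e^{-K})\ge\tfrac12\delta^{1/2048}>4\delta.$$

Suppose an estimator had error below $c_1\Delta$ with probability at least $1-\delta$ for every admissible distribution. Apply it to the first $n$ points and decide between the priors by its sign. By (14), each error probability of this test is at most $\delta+\delta/2+\delta/2$. Their sum is at most $4\delta$, a contradiction. This proves Theorem 2.5. ∎

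**The back-door lower bound.** Use the distributions of Section D.1 and those with $g=2a-1$, and regard $(X,A,Z)$ as BD data with outcome $Z$. The BD functional $\mathbb E_x\mathbb E[Z\mid A=1,x]$ equals twice the FD functional, and Assumption 2.1 holds with $\mu=1/3$. The divergence bounds of Section D.2 show that the treatment and outcome errors are at most $\varepsilon_A$ and $\varepsilon_Z$. Taking $N=4d$, and letting $\varepsilon_Z$ be the allowed BD outcome error, proves the optimality claim of Theorem 2.2. ∎
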